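# The Constant-Step Complexity of Subgradient Langevin Methods for Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the Wasserstein bounds of Habring, Holler and Pock for the samplers Prox-sub and Grad-sub can be improved. Let the potential on $\mathbb R^d$ be $F+G\circ K$, where $F$ is strongly convex with Lipschitz gradient, $G$ is of $\ell^1$ type and $K$ is arbitrary. For small constant step sizes $\tau$ we bound the squared Wasserstein-2 bias by a multiple of $d\tau^2$. For total variation (TV), neither the multiple nor the step size restriction depends on the image size.

We then construct lower bounds for anisotropic TV–$L^2$ denoising with noise level $\sigma$ and weight $\lambda$, on images at least $\lambda\sigma$ pixels wide. For $\lambda^{-2}\ll\tau\ll\sigma^2$ the original bound, of order $d\sigma^2\lambda^2\tau$, is attained by the error of the posterior mean alone. For $\tau$ below a threshold depending only on $\lambda$ and $\sigma$, the new bound is attained. Consequently, if $\epsilon/d$ is small in terms of $\lambda$ and $\sigma$, the best constant step size needs
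$$\Theta\Big((1+\lambda^2\sigma^2)\,\sigma\sqrt{d/\epsilon}\,\log(D_0/\epsilon)\Big)$$
iterations in the worst case to bring the squared error from $D_0\ge2\epsilon$ permanently below $\epsilon$. The original guarantee is of order $d/\epsilon$, up to the logarithm.

**Key words.** Langevin algorithms, non-smooth sampling, total variation, discretization bias, lower bounds.

**MSC codes.** 65C40, 65C05, 68U10

## 1. Introduction

We study the bias of unadjusted Langevin algorithms for a target distribution
$$\pi(x)\propto e^{-U(x)},\qquad U=F+g,\qquad g(x)=G(Kx),\qquad x\in\mathbb R^d,\tag{1.1}$$
where $K$ is linear and $G$ is a non-differentiable penalty of $\ell^1$ type. The precise conditions are as follows.

**Assumption 1.**

1. $F$ is $m$-strongly convex, $m>0$, and has an $L$-Lipschitz gradient.
2. There is a finite measure $\rho$ on $S^{d-1}\times\mathbb R$ with $\int|b|\,d\rho<\infty$ such that
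$$g(x)=\int|\langle u,x\rangle-b|\;\rho(du,db).$$

Our estimates depend on the constants
$$\Gamma=\Big\|\int uu^\top d\rho\Big\|,\qquad \Lambda=L+\Gamma^2 .$$

Every penalty $g(x)=\lambda\|Kx\|_1$ is covered, with $\Gamma=\lambda\big\|\sum_jk_jk_j^\top/\|k_j\|\big\|$, where $k_j$ are the nonzero rows of $K$. The central example is the posterior of TV–$L^2$ denoising [14] for an $N_1\times N_2$ image $y$:
$$F(x)=\frac{\|x-y\|^2}{2\sigma^2},\qquad g(x)=\lambda\|Kx\|_1,\qquad d=N_1N_2.\tag{1.2}$$
Here $Kx$ lists the differences of horizontally and vertically adjacent pixels. Since $\|k_j\|^2=2$ and $\|K\|^2\le8$, we have $\Gamma^2\le32\lambda^2$ for every image size. Isotropic TV is also covered, with $\Gamma\le7\lambda$, because $\|p\|=\frac14\int_{S^1}|\langle\omega,p\rangle|\,d\omega$ on $\mathbb R^2$.

Habring, Holler and Pock [8] introduced two discretizations of the Langevin diffusion that avoid the proximal mapping of $g$. With a constant step size $\tau$, a measurable selection $\theta(x)\in\partial g(x)$ and i.i.d. standard Gaussian vectors $B_k$, they read
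$$X_{k+1/2}=X_k-\tau\theta(X_k),\qquad X_{k+1}=\Phi(X_{k+1/2})+\sqrt{2\tau}\,B_{k+1}.\tag{1.3}$$
Grad-sub uses $\Phi=\mathrm{id}-\tau\nabla F$ and Prox-sub uses $\Phi=\operatorname{prox}_{\tau F}$. Let $\mu_k$ and $\mu_{k+1/2}$ be the laws of the iterates. For $F$ as above and any convex $L_G$-Lipschitz $G$, it is shown in [8, Sections 4.2 and 5] that
$$W_2^2(\mu_{k+1/2},\pi)\le\Big(1-\frac{m\tau}2\Big)^kW_2^2(\mu_{1/2},\pi)+\frac{2\tau}m\big(2Ld+L_G^2\|K\|^2\big).\tag{1.4}$$
This requires $\tau\le1/L$ for Grad-sub and $\tau\le m/(2L^2-m^2)$ for Prox-sub.

For (1.2) both conditions become $\tau\le\sigma^2$, and the bias term has order $d\sigma^2\tau\Lambda_0$, where
$$\Lambda_0=\sigma^{-2}+\lambda^2 .$$
The two-dimensional experiments in [8] show much smaller errors than (1.4). We show that the room for improvement is governed by $\tau\Lambda_0$. When this number is small, the bias term can be multiplied by a further factor of order $\tau\Lambda_0$. When it is large and $\tau\ll\sigma^2$, the bias term is sharp.

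## 2. Related Works

The estimate (1.4) rests on the convex-analytic method of [4]. In [7] the authors prove ergodicity of subgradient Langevin schemes and a $W_2$ bias of order $\tau^{1/2}$. The same order is obtained in [10] for piecewise Lipschitz gradients.

For smooth potentials, Pedrotti and Whalley [13] bound the $W_2$ bias of the unadjusted Langevin algorithm by $6\tau L\sqrt{d/m}$. They combine a synchronous coupling with a corrector defined by spectral calculus. Our corrector is a time-dependent, damped version of theirs. Ridge-separable potentials are studied in a different metric in [3].

For non-smooth potentials the closest results concern the Moreau–Yosida algorithm MYULA [5], which evaluates the proximal mapping of $g$ in every iteration. Xin and Zhang reach $W_2^2\le\epsilon$ with accuracy dependence $\epsilon^{-1}$ for structured penalties including TV [17], and with $\epsilon^{-2/3}$ [18] and $\epsilon^{-1/2}$ [19] for Lipschitz penalties, up to logarithms. The $W_2$ bias bound of [19] is nearly linear in $\tau$. For TV, however, it has order $d\tau$ and needs a step size restriction that depends on $d$. Controlling curvature through the probability of thin slabs, as we do, appears in [17]. A stationary flux identity like the one behind Lemma 5.3 appears in [19]. First-order expansions of the bias for smooth coefficients go back to [15].

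Other samplers achieve polylogarithmic dependence on $\epsilon$ by using rejection subroutines [6] or exact samples from Gaussian tilts of $e^{-g}$ [11]. Our lower bounds do not apply to them.

This paper makes three contributions.

- Under Assumption 1, and for $\tau\Lambda$ below a universal constant, both methods have $W_2$ bias $O(\tau\Lambda\sqrt{d/m})$ (Theorem 4.7). This is the bound for smooth potentials with $L$ replaced by $L+\Gamma^2$.
- For (1.2) with $N_2\ge\lambda\sigma$, we construct data that attain (1.4) when $\lambda^{-2}\ll\tau\ll\sigma^2$, and data that attain the new bound when $\tau$ is small (Theorem 5.5).
- For the same model and small error per pixel, we determine the constant-step complexity up to universal factors (Corollary 5.6).

| Method | Iterations | Uses $\operatorname{prox}_g$ |
|---|---|---|
| Prox-sub, Grad-sub [8] | $d\,\epsilon^{-1}$ | no |
| MYULA via [13], see [19] | $d^{3/2}\epsilon^{-1}$ | yes |
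| MYULA [19] | $d^{2}\epsilon^{-1/2}$ | yes |
| Prox-sub, Grad-sub (this paper) | $d^{1/2}\epsilon^{-1/2}$ | no |

*Table 1. Iterations sufficient for $W_2^2\le\epsilon\le1$ on the model (1.2), with $\lambda,\sigma$ fixed and logarithms omitted.*

Our lower bounds concern constant step sizes and worst-case data, which contain large jumps. The threshold $\tau_0(\lambda,\sigma)$ for small steps is independent of the image size but is not explicit. For large $\lambda\sigma$ we do not prove matching bounds outside the two ranges of step sizes named above.

**Outline of the paper.** Section 3 collects known facts. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 lists open questions. The lemmas of Sections 4 and 5 are proved in Appendix A.

## 3. Notation and Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm Dh$ for the Jacobian of $h$. Measures and their densities share a symbol. The Markov kernels of the subgradient step, of $\Phi$, and of the noise step in (1.3) are $S^G$, $S^F$ and $T$.

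Put $\ell(x)=\langle u,x\rangle-b$, suppressing the dependence on $(u,b)$. Every element of $\partial g(x)$ has the form $\int s\,u\,d\rho$, where $s=s(u,b)$ satisfies $|s|\le1$ and $s\,\ell(x)=|\ell(x)|$. The Cauchy–Schwarz inequality and the trace of $\int uu^\top d\rho$ give
$$\Big\|\int\eta\,u\,d\rho\Big\|^2\le\Gamma\int\eta^2d\rho\quad\text{for bounded }\eta,\qquad \int d\rho\le d\,\Gamma.\tag{3.1}$$
In particular $g$ is $\Gamma\sqrt d$-Lipschitz. We use three known results.

**Lemma 3.1.**

1. *([1]) If $\nu\propto e^{-V}$ with $V$ $m$-strongly convex, then $\operatorname{Cov}_\nu\preceq I/m$ and $W_2^2(\mu,\nu)\le\frac2m\mathrm{KL}(\mu|\nu)$ for all $\mu$.*
2. *(Superposition principle, [16, Theorem 2.5]) Let $(\nu_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures. Let $M_t(x)$ be bounded, Borel and positive semidefinite, with $\frac d{dt}\int\phi\,d\nu_t=\int\operatorname{tr}(M_t\nabla^2\phi)\,d\nu_t$ for all $\phi\in C_c^\infty$. Then $dY_t=\sqrt{2M_t(Y_t)}\,dW_t$ has a weak solution with $Y_t\sim\nu_t$ for all $t$.*
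3. *(Harris' theorem, [9]) Let $P$ be the kernel of $X'=\alpha X+b(X)+\sqrt{2\tau}B$, with $0\le\alpha<1$ and $b$ bounded and measurable. Then $P$ has a unique stationary law. The laws $\mu P^k$ converge to it in total variation, uniformly over $\mu$ with bounded second moment.*

Unrolling the recursion in part 3 shows that the stationary variable is the sum of an $N\big(0,\frac{2\tau}{1-\alpha^2}I\big)$ vector and a vector of norm at most $\|b\|_\infty/(1-\alpha)$. All uniform moment bounds below come from this decomposition.

## 4. Improved Convergence for Penalties of $\ell^1$ Type

The main result of this section is Theorem 4.7. We construct measures $\nu_0,\nu_1$ close to $\pi$ such that the noise step nearly maps $\nu_0$ to $\nu_1$, and the two deterministic steps nearly map $\nu_1$ back to $\nu_0$.

Dividing $x$ by $\sqrt\tau$ replaces $(\tau,m,L,\Gamma)$ by $(1,\tau m,\tau L,\sqrt\tau\,\Gamma)$. Up to and including Proposition 4.6 we therefore assume
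$$\tau=1,\qquad\delta:=\sqrt\Lambda\le\delta_0,$$
where $\delta_0$ is a sufficiently small universal constant. Thus $m\le L\le\delta^2$ and $\Gamma\le\delta$. We also assume for now that $F$ is smooth with bounded derivatives of every order at least two.

### 4.1. Construction of the Reference Measures

Let $r=32\delta$. Let $\chi$ be the convolution of $|\cdot|$ with a smooth even probability density that is supported in $[-r,r]$ and bounded by $1/r$. Put
$$\bar g=\int\chi(\ell)\,d\rho,\qquad V=F+\bar g,\qquad\nu\propto e^{-V}.$$
This smoothing is used only in the analysis. We have $0\le\chi''\le2/r$, hence $0\preceq\nabla^2V\preceq I/8$. Since $\int\chi''=2$, any random vector $Z$ whose marginals $\langle u,Z\rangle$, $u\in S^{d-1}$, have densities at most $Q$ satisfies
$$\mathrm E\,\nabla^2V(Z)\preceq(L+2\Gamma Q)\,I.\tag{4.1}$$

In the next four lemmas, $u$ is any unit vector, $b$ is any real number, and $v=\partial_uV$.

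**Lemma 4.1.** *Under $\nu$, the density of $\langle u,x\rangle$ is at most $\delta$. Moreover,*
$$\mathrm E_\nu v^2=\mathrm E_\nu\partial_{uu}V\le2\delta^2,\qquad\mathrm E_\nu|v|^3+\mathrm E_\nu\big[v^2\mathbf 1_{|\ell|\le1}\big]\le C\delta^3,\qquad W_2^2(\nu,\pi)\le\frac{Cd\delta^4}m .$$

Let $A=-\Delta+\langle\nabla V,\nabla\rangle$, a nonnegative self-adjoint operator on $L^2(\nu)$, and let $P_t=e^{-tA}$ be the Langevin semigroup. Both act componentwise on vector fields. Note that $A\,\mathrm{id}=\nabla V$. Define $a(t)=\min\{1,\delta/\sqrt t\}$ for $t\le1$ and $a(t)=\delta$ for $t\ge1$. Then
$$\int_0^1a(t)\,dt\le2\delta,\qquad\int_0^1a(t)^3dt\le3\delta^2.\tag{4.2}$$

**Lemma 4.2.** *For all $t\ge0$ we have $\sup_x\|\nabla P_tv(x)\|\le\min\{\frac18,Ca(t)\}$. For $t\le1$ we also have $\mathrm E_\nu\|\nabla P_tv\|^2\le C\delta^2a(t)$.*

Set $\beta=\sqrt\delta$ and $\varphi_t(z)=\frac1z-\frac{e^{-tz}}{1-e^{-z}}$. For $t\in[0,1]$ define
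$$\zeta_t=\varphi_t(A+\beta)\nabla V=\int_0^\infty e^{-\beta s}P_s\nabla V\,ds-\sum_{j\ge0}e^{-\beta(t+j)}P_{t+j}\nabla V\tag{4.3}$$
and
$$h_t=\zeta_t+\beta\int_0^t\zeta_s\,ds,\qquad\Psi_t=\mathrm{id}+h_t,\qquad\nu_t=(\Psi_t)_\#\nu .$$
The field $-\varphi_0(A)\nabla V$ is the corrector of [13]. The identities $\int_0^1\varphi_t\,dt=0$, $\varphi_1-\varphi_0=1$ and $\partial_t\varphi_t=1-z\varphi_t$ give
$$h_1=\zeta_1,\qquad h_1-h_0=\nabla V,\qquad\partial_th_t=A(\mathrm{id}-\zeta_t)\ \text{ in }L^2(\nu).\tag{4.4}$$

**Lemma 4.3.** *Let $t\in[0,1]$ and $f=\langle u,h_1\rangle$.*

1. *At every point, $\|\mathrm Dh_t\|$ and $\|\mathrm D\zeta_t\|$ are at most $\min\{\frac14,C(a(t)+\sqrt\delta)\}$.*
2. $\mathrm E_\nu\|\nabla\langle u,\zeta_t\rangle\|^2\le C\delta^2a(t)$.
3. $\mathrm E_\nu f^2\le\delta^2$ *and* $\mathrm E_\nu(f-\varphi_1(\beta)v)^2+\mathrm E_\nu\|\nabla f\|^2\le C\delta^3$.

The last lemma measures how often the shift $h_1$ can carry a point across a kink of $g$.

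**Lemma 4.4.** $\mathrm E_\nu\big(|\langle u,h_1\rangle|+65\delta-|\ell|\big)_+\le C\delta^3$.

### 4.2. Convergence in Wasserstein Distance

We treat the noise step first.

**Proposition 4.5.** *Every $\mu\in\mathcal P_2(\mathbb R^d)$ satisfies $W_2^2(\mu T,\nu_1)\le W_2^2(\mu,\nu_0)+Cd\delta^4$.*

*Proof.* For $\phi\in C_c^\infty$, (4.4) and integration by parts give
$$\frac d{dt}\mathrm E_\nu\phi(\Psi_t)=\mathrm E_\nu\langle\nabla\phi(\Psi_t),A(\mathrm{id}-\zeta_t)\rangle=\mathrm E_\nu\operatorname{tr}\big(M_t\nabla^2\phi(\Psi_t)\big),$$
where $M_t$ is the symmetric part of $(I+\mathrm Dh_t)(I-\mathrm D\zeta_t)^\top$. By Lemma 4.3(1), $\Psi_t$ is a bi-Lipschitz bijection and $\|M_t-I\|\le9/16$. Lemma 3.1(2) provides a process with
$$dY_t=\sqrt{2M_t(\Psi_t^{-1}(Y_t))}\,dW_t,\qquad Y_t\sim\nu_t.$$

Enlarge the initial $\sigma$-field to contain a variable $X\sim\mu$ optimally coupled with $Y_0$. Then $X+\sqrt2W_1\sim\mu T$. By Itô's isometry and the inequality $|1-\sqrt z|\le|1-z|$,
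$$W_2^2(\mu T,\nu_1)\le W_2^2(\mu,\nu_0)+2\int_0^1\mathrm E_\nu\|M_t-I\|_F^2\,dt .$$
The first-order terms in $M_t-I$ almost cancel:
$$\|M_t-I\|_F\le\beta\int_0^1\|\mathrm D\zeta_s\|_F\,ds+\|\mathrm Dh_t\|\,\|\mathrm D\zeta_t\|_F .$$
Summing Lemma 4.3(2) over an orthonormal basis gives $\mathrm E_\nu\|\mathrm D\zeta_t\|_F^2\le Cd\delta^2a(t)$. With $\beta^2=\delta$ and (4.2), we conclude that
$$\int_0^1\mathrm E_\nu\|M_t-I\|_F^2\,dt\le Cd\delta^2\int_0^1\big(\delta\,a(t)+a(t)^3\big)dt\le Cd\delta^4.\qquad\square$$

The subgradient step can be discontinuous, so it need not be a contraction. Against the reference measure it is almost one.

**Proposition 4.6.** *For both algorithms and every $\mu\in\mathcal P_2(\mathbb R^d)$,*
$$W_2^2(\mu S^GS^F,\nu_0)\le(1-\tfrac m2)\,W_2^2(\mu,\nu_1)+Cd\delta^4.$$

*Proof.* Choose $X\sim\mu$ and $Z\sim\nu$ so that $(X,\Psi_1(Z))$ is an optimal coupling. Put $X'=X-\theta(X)$ and
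$$\xi_0=X-\Psi_1(Z),\qquad\xi_1=X'-\Psi_1(Z)+\nabla\bar g(Z),\qquad\xi_2=\Phi(X')-\Psi_0(Z).$$

*The step in $g$.* Write $\theta(X)=\int s\,u\,d\rho$ and $\eta=s-\chi'(\ell(Z))$. Then $|\eta|\le2$ and $\xi_1=\xi_0-\int\eta\,u\,d\rho$. By (3.1),
$$\|\xi_1\|^2\le\|\xi_0\|^2+\int\Big(2\eta\big[\ell(Z)+\langle u,h_1(Z)\rangle-\ell(X)\big]+\Gamma\eta^2\Big)d\rho .$$
We have $\eta\,\ell(X)\ge0$. If $|\ell(Z)|\ge r$, then $\eta\,\ell(Z)=-|\eta||\ell(Z)|$. Hence $\eta\,\ell(Z)\le|\eta|(2r-|\ell(Z)|)$ in all cases. Since also $\Gamma\eta^2\le2\delta|\eta|$, the integrand is at most
$$4\big(|\langle u,h_1(Z)\rangle|+65\delta-|\ell(Z)|\big)_+ .$$
Lemma 4.4 and $\int d\rho\le d\delta$ give $\mathrm E\|\xi_1\|^2\le\mathrm E\|\xi_0\|^2+Cd\delta^4$.

*The step in $F$.* For Grad-sub, (4.4) gives
$$\xi_2=\xi_1-\big(\nabla F(X')-\nabla F(Z)\big)=(I-H)\xi_1-He.$$
Here $e=h_1(Z)-\nabla\bar g(Z)$, and $H$ is an average of Hessians of $F$.

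For Prox-sub, $\Phi(X')=X'-\nabla F(\Phi(X'))$ gives $\xi_2=\xi_1-H'(\xi_2+e)$, with $e=h_0(Z)$ and an averaged Hessian $H'$. This is the previous formula with $H=H'(I+H')^{-1}$.

In both cases $\frac m2I\preceq H\preceq LI\preceq I$. Convexity of the square in an eigenbasis of $H$, as in [13], yields
$$\|\xi_2\|^2\le(1-\tfrac m2)\|\xi_1\|^2+L\|e\|^2 .$$
Finally, $\mathrm E\|e\|^2\le Cd\delta^2$ by (3.1), (4.4) and Lemmas 4.1 and 4.3(3), and $L\le\delta^2$. $\square$

We now return to the original variables.

**Theorem 4.7.** *There are universal constants $c,C$ with the following property. Let Assumption 1 hold and let $\tau\Lambda\le c$. Then Prox-sub and Grad-sub satisfy, for all $\mu_0\in\mathcal P_2(\mathbb R^d)$ and $k\ge0$,*
$$W_2^2(\mu_k,\pi)\le2\Big(1-\frac{m\tau}2\Big)^kW_2^2(\mu_0,\pi)+C\,\frac{d\,\tau^2\Lambda^2}m .$$
*The same bound holds for $W_2^2(\mu_{k+1/2},\pi)$.*

*Proof.* In the rescaled variables, Propositions 4.5 and 4.6 give
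$$W_2^2(\mu_{k+1},\nu_1)\le(1-\tfrac m2)W_2^2(\mu_k,\nu_1)+Cd\delta^4 .$$
By Lemmas 4.1 and 4.3(3) and $m\le\delta^2$,
$$W_2(\nu_1,\pi)\le\delta\sqrt d+W_2(\nu,\pi)\le C\delta^2\sqrt{d/m}.$$
Iteration and the triangle inequality yield
$$W_2(\mu_k,\pi)\le(1-\tfrac m2)^{k/2}W_2(\mu_0,\pi)+C\delta^2\sqrt{d/m}.$$
The subgradient step moves points by at most $\delta\sqrt d$, which covers $\mu_{k+1/2}$. Squaring and undoing the scaling proves the claim for smooth $F$.

For general $F$, mollify with a compactly supported even kernel. This preserves $m$ and $L$, and it changes $F$, $\nabla F$ and $\Phi$ by uniformly small amounts. As the width tends to zero, the corresponding laws $\mu_k$ and targets therefore converge in total variation. The bound passes to the limit by lower semicontinuity of $W_2$. $\square$

**Corollary 4.8.** *Let Assumption 1 hold, let $\epsilon>0$, and choose $\tau=c\Lambda^{-1}\min\{1,\sqrt{m\epsilon/d}\}$ with $c$ small enough. Then $W_2^2(\mu_k,\pi)\le\epsilon$ whenever*
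$$k\ge C\,\frac\Lambda m\,\max\Big\{1,\sqrt{\frac d{m\epsilon}}\Big\}\log\frac{4W_2^2(\mu_0,\pi)}\epsilon .$$

**Remark 4.9.** For discontinuous drifts, pathwise approximation from the Brownian increments is in general limited to order $3/4$ [12]. This is consistent with Theorem 4.7, because the process in Proposition 4.5 is not the Langevin diffusion.

## 5. Lower Bounds for TV–$L^2$ Denoising

From now on we consider (1.2) with $0<\tau\le\sigma^2$. Both algorithms take the form
$$X_{k+1}=y+\alpha\big(X_k-\tau\theta(X_k)-y\big)+\sqrt{2\tau}B_{k+1},\tag{5.1}$$
with $\alpha=1-\tau/\sigma^2$ for Grad-sub and $\alpha=(1+\tau/\sigma^2)^{-1}$ for Prox-sub. Put $\gamma=1-\alpha$, so that $\tau/(2\sigma^2)\le\gamma\le\tau/\sigma^2$. Let $\pi_\tau$ be the stationary law. We measure the worst-case bias per pixel by
$$\mathcal B_W(\tau)=\sup_y\frac{W_2(\pi_\tau,\pi)}{\sqrt d},\qquad\mathcal B_M(\tau)=\sup_y\frac{\|\operatorname{mean}\pi_\tau-\operatorname{mean}\pi\|}{\sqrt d}.$$
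Clearly $\mathcal B_M\le\mathcal B_W$.

In both constructions below, the algorithm overestimates the expected difference of adjacent pixels by about $\tau\lambda$ on average. These errors add up along a segment of $n$ pixels to an error of order $n\tau\lambda$ per pixel. We take $n$ as large as the data term allows.

### 5.1. Reduction to a Segment

For $x\in\mathbb R^n$ write $z=K_nx$, where $z_e=x_{e+1}-x_e$. For $p\in[-1,1]^{n-1}$ define
$$g_p(x)=\lambda\sum_{e=1}^{n-1}\big(|z_e|-p_ez_e\big),\qquad U_p(x)=\frac{\|x\|^2}{2\sigma^2}+g_p(x),\qquad\pi^p\propto e^{-U_p}.$$
Let $\pi^p_\tau$ be the stationary law of
$$X'=\alpha\big(X-\tau\nabla g_p(X)\big)+\sqrt{2\tau}B.\tag{5.2}$$
It has a density, so the choice of subgradient on the kinks does not matter. Set
$$\mathcal E(p,\tau)=\|\operatorname{mean}\pi^p_\tau-\operatorname{mean}\pi^p\|.$$

**Lemma 5.1.** *We have $\mathcal B_W(\tau)\ge\tau/(5\sigma)$. If $2\le n\le N_2$, then also*
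$$\mathcal B_M(\tau)\ge\frac{\mathcal E(p,\tau)}{\sqrt{2n}}-8\tau\lambda .$$
*Both bounds remain true if $\pi_\tau S^G$ replaces $\pi_\tau$ in the definitions of $\mathcal B_W$ and $\mathcal B_M$.*

### 5.2. Large Step Sizes

In suitable units, each negative difference gains two units and takes one from each neighbor, as in parallel chip-firing [2]. Modulo one, this interaction disappears. We choose $p$ so that what remains is a rotation, which keeps the differences away from zero.

**Proposition 5.2.** *Let $n\ge8$ be even, and suppose $n^2\tau/\sigma^2\le10^{-4}$ and $\tau\lambda^2\ge C$. Then there is a $p$ with*
$$\mathcal E(p,\tau)\ge\frac{\tau\lambda\,n^{3/2}}{100}-\sigma\sqrt n .$$

*Proof.* Let $q_*=10^{-4}$. Put $q_e=2q_*$ for odd $e$ and $q_e=q_*$ for even $e$, and let $p_e=1-2q_e$. Write $I_e=\mathbf 1_{z_e<0}$ and $z^\pm=\max\{\pm z,0\}$. In units of $2\alpha\tau\lambda$, the chain (5.2) becomes
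$$x'=\alpha x+K_n^\top(I-q)+\varsigma B,\qquad\varsigma^2=\frac1{2\alpha^2\tau\lambda^2}.\tag{5.3}$$
The hypotheses give $\alpha\ge\frac12$, $\gamma n^2\le q_*$ and, for $C$ large, $\varsigma\le q_*/4$.

Let $x$ be stationary, with mean $\bar x$. We claim that $\|\bar x\|\ge n^{3/2}/100$. We may assume $\|\bar x\|\le n^{3/2}$.

*Step 1: the differences are not small.* For $2\le e\le n-2$ we have $(K_nK_n^\top q)_e=\pm2q_*$, while $K_nK_n^\top I$ has integer entries. Therefore
$$z_e'\equiv z_e\mp2q_*-\gamma z_e+\varsigma(K_nB)_e\pmod1 .$$
Stationarity of $\phi_e=\mathrm Ee^{2\pi iz_e}$ gives
$$8q_*|\phi_e|\le|1-e^{4\pi iq_*}|\,|\phi_e|\le2\pi\big(\gamma\,\mathrm E|z_e|+\sqrt2\,\varsigma\big).$$
If $\mathrm E|z_e|<1/13$, then $|\phi_e|\ge1-2\pi\,\mathrm E|z_e|>1/2$. The left side would exceed $4q_*$ and the right side would be below $3q_*$. Hence $\mathrm E|z_e|\ge1/13$.

*Step 2: their negative parts are small.* Taking expectations in (5.3) gives $\gamma\bar x=K_n^\top(\mathrm EI-q)$. Summing the first $e$ coordinates yields
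$$|\mathrm EI_e-q_e|\le\gamma\sqrt n\,\|\bar x\|\le q_*,$$
so $\mathrm EI_e\le3q_*$. Stationarity of $\mathrm E\|x\|^2$ gives
$$(1-\alpha^2)\mathrm E\|x\|^2+2\alpha\sum_e\mathrm E\big[(1-q_e)z_e^-+q_ez_e^+\big]=\mathrm E\|K_n^\top(I-q)\|^2+n\varsigma^2 .$$
The left side is at least $\frac12\sum_e\mathrm Ez_e^-$. The right side is at most $4\sum_e(\mathrm EI_e+q_e^2)+n\varsigma^2\le16q_*n$. Thus $\sum_e\mathrm Ez_e^-\le32q_*n$.

*Step 3: summation.* We have $z_e=|z_e|-2z_e^-$. For $2\le i\le n/2-1$, the first two steps give
$$\bar x_{i+n/2}-\bar x_i\ge\frac n{26}-64q_*n\ge\frac n{32}.$$
These are at least $n/4$ disjoint pairs of coordinates. Hence $\|\bar x\|^2\ge n^3/8192$, which proves the claim.

In the original units, $\|\operatorname{mean}\pi_\tau^p\|\ge\tau\lambda n^{3/2}/100$. Under the target, integration by parts and homogeneity of $g_p\ge0$ give
$$n=\mathrm E_{\pi^p}\langle x,\nabla U_p\rangle=\mathrm E_{\pi^p}\big[\|x\|^2/\sigma^2+g_p\big].$$
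Therefore $\|\operatorname{mean}\pi^p\|\le\sigma\sqrt n$. $\square$

### 5.3. Small Step Sizes

We first identify the leading term of the bias on a fixed segment.

**Lemma 5.3.** *Fix $n\ge2$, $\lambda$, $\sigma$, $p$ and a linear function $f$. Let $W=g_p$ for Grad-sub and $W=U_p$ for Prox-sub. Then*
$$\lim_{\tau\to0}\frac{\mathrm E_{\pi_\tau^p}f-\mathrm E_{\pi^p}f}\tau=\operatorname{Cov}_{\pi^p}\Big(f,\ -\frac14\|\nabla U_p\|^2+\frac W{\sigma^2}\Big).\tag{5.4}$$

**Proposition 5.4.** *There is a universal $\eta\in(0,1)$ with the following property. For $2\le n\le\eta\lambda\sigma$ there is a $p$ such that $\mathcal E(p,\tau)\ge\tau\lambda n^{3/2}/25$ for all sufficiently small $\tau$.*

*Proof.* Multiplying $x$ by $\lambda$ replaces $(\lambda,\sigma,\tau)$ by $(1,\lambda\sigma,\lambda^2\tau)$, so we may assume $\lambda=1$. Put
$$\omega_e=\frac{e(n-e)}{n^2},\qquad f=\sum_e\omega_ez_e,\qquad p_e=\frac12+\frac{2n^2\omega_e}{3\sigma^2},\qquad x^0=\frac{2n^2}3K_n^\top\omega .$$
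Since $(K_n^\top\omega)_i=(2i-n-1)/n^2$, we have $\|\nabla f\|\le n^{-1/2}$ and $(K_nx^0)_e=\frac43$. Also $\sum_e\omega_e\ge n/8$ and $p_e\in[\frac12,1]$. Up to an additive constant,
$$U_p(x)=\frac{\|x-x^0\|^2}{2\sigma^2}+\sum_e\Big(|z_e|-\frac{z_e}2\Big).$$

Under $\pi^p$, the average of the coordinates of $x$ is independent of $z$. Terms depending only on this average can therefore be dropped from the covariance in (5.4). Let $\xi$ be the projection of $x-x^0$ onto the vectors with zero sum. Each $\xi_i$ is a combination of the variables $z_e-\frac43$ with coefficients in $[-1,1]$.

Let $\mathrm E^0$ refer to the law under which the $z_e$ are i.i.d. with density proportional to $e^{-|z|+z/2}$. With $s_e=\operatorname{sign}z_e-\frac12$, direct integration gives
$$\mathrm E^0z_e=\tfrac43,\qquad\mathrm E^0s_e=0,\qquad\mathrm E^0[z_es_e]=1 .$$
All $L^q$ norms in this proof refer to this law. Recall that a sum of at most $n$ independent centered variables with bounded fourth moments has $L^4$ norm at most $C\sqrt n$. In particular $\big\|\,\|\xi\|^2\big\|_{L^2}\le Cn^2$.

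The law of $z$ under $\pi^p$ has density $w\propto e^{-\|\xi\|^2/(2\sigma^2)}$ with respect to the i.i.d. law. For small $\eta$, it follows that $w\le2$ and $\|w-1\|_{L^2}\le C\eta^2$.

Apart from a dropped term,
$$\|\nabla U_p\|^2=Q+\frac2{\sigma^2}\sum_e\big(z_e-\tfrac43\big)s_e+\frac{\|\xi\|^2}{\sigma^4},\qquad Q=2\sum_es_e^2-2\sum_es_es_{e+1}.$$
Because $s_e^2=\frac34-s_e$, we have $\operatorname{Cov}^0(z_e,Q)=-2$. Thus $\operatorname{Cov}^0(f,-Q/4)\ge n/16$. The centered versions of $f$ and $Q$ have $L^4$ norm at most $C\sqrt n$; for $Q$, split the second sum by parity. By Hölder's inequality, inserting the weight $w$ changes this covariance by at most $C\eta^2n$.

The remaining terms in (5.4), including $W/\sigma^2$, are of two kinds. They are $\sigma^{-2}$ times sums of independent variables with bounded moments, or bounded multiples of $\|\xi\|^2/\sigma^4$. Since $w\le2$, their standard deviations under $\pi^p$ are at most $C\sqrt n/\sigma^2$. They contribute at most $Cn/\sigma^2\le C\eta^2n$ in absolute value.

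For small $\eta$ the limit (5.4) is therefore at least $n/20$. Dividing by $\|\nabla f\|\le n^{-1/2}$ completes the proof. $\square$

### 5.4. Worst-Case Bias and Complexity

**Theorem 5.5.** *Consider Prox-sub or Grad-sub for (1.2), with $N_2\ge\lambda\sigma$ and $0<\tau\le\sigma^2$. There are universal constants $c,C$ such that*
$$\frac\tau{5\sigma}\le\mathcal B_W(\tau)\le C\sigma\min\big\{\tau\Lambda_0,\sqrt{\tau\Lambda_0}\big\},\tag{5.5}$$
*and such that the following hold.*

1. *If $C\lambda^{-2}\le\tau\le c\sigma^2$, then $\mathcal B_M(\tau)\ge c\,\sigma\lambda\sqrt\tau$.*
2. *If $\lambda\sigma\ge C$, there is a $\tau_0(\lambda,\sigma)>0$, independent of $N_1$ and $N_2$, such that $\mathcal B_M(\tau)\ge c\,\sigma\lambda^2\tau$ for all $\tau\le\tau_0$.*

*All statements also hold with $\pi_\tau S^G$, the law considered in (1.4), in place of $\pi_\tau$.*

*Proof.* The lower bound in (5.5) is part of Lemma 5.1. For the upper bound, start the chain at $\pi_\tau$ and let $k\to\infty$. If $\tau\Lambda_0$ is small, use Theorem 4.7 and $\Lambda\le32\Lambda_0$. Otherwise use (1.4) with $L_G^2\|K\|^2\le16\lambda^2d$, noting that the subgradient step changes each pixel by at most $4\tau\lambda\le4\sigma\sqrt{\tau\Lambda_0}$.

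For part 1, let $n$ be the largest even integer not exceeding $\sigma/(100\sqrt\tau)$. Then $8\le n\le N_2$ and $n\ge\sigma/(200\sqrt\tau)$. Lemma 5.1 and Proposition 5.2 give
$$\mathcal B_M(\tau)\ge\frac{\sigma\lambda\sqrt\tau}{3\cdot10^4}-\sigma-8\tau\lambda .$$
The first term dominates when $\tau\lambda^2$ is large and $\tau/\sigma^2$ is small.

For part 2, take $n=\lfloor\eta\lambda\sigma\rfloor$. Lemma 5.1 and Proposition 5.4 give $\mathcal B_M(\tau)\ge\tau\lambda(n/36-8)$ for all $\tau\le\tau_0$. The threshold is determined by the segment alone, hence by $\lambda$ and $\sigma$. For large $\lambda\sigma$ this is the claim. $\square$

Part 1 shows that (1.4) is sharp in its range, and part 2 does the same for Theorem 4.7. If $\lambda\sigma$ is bounded, the two sides of (5.5) already match for every $\tau\le\sigma^2$.

For $D_0\ge2\epsilon>0$, let $k^*$ be the least $k$ for which some constant step size $\tau\le\sigma^2$ guarantees $W_2^2(\mu_j,\pi)\le\epsilon$ for all $j\ge k$, all data $y$, and all initial laws with $W_2^2(\mu_0,\pi)\le D_0$.

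**Corollary 5.6.** *For all $\lambda,\sigma>0$ there is an $\epsilon_0(\lambda,\sigma)>0$ with the following property. If $N_2\ge\lambda\sigma$ and $\epsilon\le\epsilon_0d$, then for both algorithms*
$$c\le\frac{k^*}{(1+\lambda^2\sigma^2)\,\sigma\sqrt{d/\epsilon}\,\log(D_0/\epsilon)}\le C,$$
*with universal constants $c,C$.*

*Proof.* We take $\epsilon_0\le\sigma^2/100$. The upper bound is then Corollary 4.8.

Suppose $(\tau,k)$ provides the guarantee. Letting $j\to\infty$ gives $\mathcal B_W(\tau)\le\sqrt{\epsilon/d}$. By (5.5),
$$\tau\le5\sigma\sqrt{\epsilon/d}\le\sigma^2/2.$$
If $\lambda\sigma\ge C$, we choose $\epsilon_0$ so small that this forces $\tau\le\tau_0$, and apply Theorem 5.5(2). Otherwise $\Lambda_0\le C\sigma^{-2}$. In both cases
$$\tau\le\frac{C\sqrt{\epsilon/d}}{\sigma\Lambda_0}.$$

Now start from $\pi$ shifted by $\sqrt{D_0/d}$ in every pixel. Subgradients of $g$ are orthogonal to constant images. By (5.1), the error of the mean in that direction equals $\alpha^k\sqrt{D_0}$. Hence $\alpha^{2k}D_0\le\epsilon$. Since $\log(1/\alpha)\le2\tau/\sigma^2$,
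$$k\ge\frac{\sigma^2}{4\tau}\log\frac{D_0}\epsilon\ge c\,\sigma^3\Lambda_0\sqrt{\frac d\epsilon}\,\log\frac{D_0}\epsilon.\qquad\square$$

For fixed $\epsilon$, $\lambda$ and $\sigma$, the hypotheses of Corollary 5.6 hold for all sufficiently large square images.

## 6. Conclusion and Future Work

For penalties of $\ell^1$ type and $\tau\Lambda\le c$, Prox-sub and Grad-sub obey the bias bound known for smooth potentials, with smoothness constant $L+\Gamma^2$. On the TV–$L^2$ model this replaces $d/\epsilon$ by $\sqrt{d/\epsilon}$ in the iteration count. In the setting of Corollary 5.6, no constant step size improves the dependence on $d$, $\epsilon$, $\lambda$ or $\sigma$ any further.

**Future Work.** It remains open whether the upper bound in (5.5) is attained for all intermediate step sizes. One route would be a version of Lemma 5.3 that is uniform in the length of the segment. It is also open whether variable step sizes can beat Corollary 5.6.

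## Appendix A. Proofs

### Proof of Lemma 4.1

Let $J=\|\mathrm E_\nu\nabla^2V\|$. Integration by parts gives $\mathrm E_\nu v^2=\mathrm E_\nu\partial_{uu}V\le J$. For a hyperplane $H$ with unit normal $w$ and a smooth, rapidly decaying $\psi$,
$$\int_H|\psi|\le\frac12\int_{\mathbb R^d}|\partial_w\psi|.\tag{A.1}$$
With $\psi=\nu$, this bounds all marginal densities by $\sqrt J/2$. By (4.1), $J\le L+\Gamma\sqrt J$. Hence $J\le2L+\Gamma^2\le2\delta^2$, and the densities are at most $\delta$.

Next apply (A.1) to $\psi=v\nu$. Since $|\partial_{uw}V|^2\le\partial_{uu}V\,\partial_{ww}V$,
$$\int_H|v|\,\nu\le\tfrac12\mathrm E_\nu|\partial_{uw}V-v\,\partial_wV|\le J .$$
Another integration by parts and $\int\chi''=2$ now give
$$\mathrm E_\nu|v|^3=2\,\mathrm E_\nu\big[|v|\,\partial_{uu}V\big]\le2L\sqrt J+4\Gamma J\le C\delta^3 .$$

On a line parallel to $u$, convexity gives $V'(s)^2e^{-V(s)}\le\int|V'|^3e^{-V}$ at every point $s$. To see this, integrate over the half-line from $s$ on which $V$ increases. Thus $\int_Hv^2\nu\le\mathrm E_\nu|v|^3$ for every $H\perp u$, which proves the bound on the slab.

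The density bound did not use the value of $r$, so letting $r\to0$ shows that it also holds for $\pi$. We have $0\le\chi(s)-|s|\le r\mathbf 1_{|s|\le r}$. In particular $V\ge U$, and so
$$\mathrm{KL}(\pi|\nu)\le\mathrm E_\pi(\bar g-g)\le d\Gamma\cdot2r^2\delta\le Cd\delta^4 .$$
Lemma 3.1(1) gives the last claim. $\square$

### Proof of Lemma 4.2

Let $dZ_s=-\nabla V(Z_s)\,ds+\sqrt2\,dW_s$ with $Z_0=x$, and put $H_s=\nabla^2V(Z_s)$. The Jacobian $J_s$ of $x\mapsto Z_s$ solves $\dot J_s=-H_sJ_s$, so $\|J_s\|\le1$. Hence $P_s$ does not increase Lipschitz constants. This gives the bound $1/8$ and reduces the lemma to $0<t\le1$.

Fix a unit vector $w$. For $s\le t$, write $W_s=\widetilde W_s+\frac st\xi w$, where $\xi=\langle w,W_t\rangle\sim N(0,t)$ is independent of $\widetilde W$. The derivative $Y_s=\partial_\xi Z_s$ solves
$$\dot Y_s=-H_sY_s+\frac{\sqrt2}tw,\qquad Y_0=0.$$
Thus $\|Y_s\|\le\sqrt2$ and $\langle w,Y_t\rangle\ge\sqrt2(1-\frac18)\ge1$. Conditioning on $\widetilde W$ shows that $\langle w,Z_t\rangle$ has density at most $1/(2\sqrt t)$. By (4.1) and $\nabla^2V\preceq I/8$,
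$$P_t\nabla^2V(x)\preceq2a(t)I\qquad\text{for all }x\text{ and }t\le1.\tag{A.2}$$

Now $J_tw=w-\int_0^tH_sJ_sw\,ds$, and the integrand is adapted with norm at most one. Minkowski's inequality, the Markov property and (A.2) give
$$\big(\mathrm E\langle H_tJ_tw,J_tw\rangle\big)^{1/2}\le\sqrt{2a(t)}+\int_0^t\sqrt{2a(t-s)}\,ds\le C\sqrt{a(t)} .$$
The last step uses $a(s)\le a(t)\sqrt{t/s}$ for $s\le t$.

Since $\partial_wP_tv=\mathrm E\langle H_tu,J_tw\rangle$, the Cauchy–Schwarz inequality yields
$$\|\nabla P_tv\|^2\le Ca(t)\,P_t(\partial_{uu}V).$$
The uniform bound follows from (A.2). The $L^2(\nu)$ bound follows from invariance of $\nu$ and Lemma 4.1. $\square$

### Proof of Lemma 4.3

(1) Apply Lemma 4.2 to each term of (4.3). The term $j=0$ has Lipschitz constant at most $\min\{\frac18,Ca(t)\}$. The other terms and the integral contribute at most $C\delta/\beta=C\sqrt\delta$. Moreover, $\|\mathrm Dh_t-\mathrm D\zeta_t\|\le\beta\sup_s\|\mathrm D\zeta_s\|$. The claim follows for small $\delta_0$.

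(2) For $z\ge0$ we have $\min\{z,1\}\le3\int_0^1ze^{-2tz}dt$. The spectral theorem, Lemma 4.2 and (4.2) give
$$\langle v,\min\{A,1\}v\rangle_{L^2(\nu)}\le3\int_0^1\mathrm E_\nu\|\nabla P_tv\|^2dt\le C\delta^3.\tag{A.3}$$

The number $\varphi_1(z)=\frac1z-\frac1{e^z-1}$ is the mean of the density proportional to $e^{-zs}$ on $[0,1]$, and $-\varphi_1'(z)$ is its variance. Hence $\varphi_1$ is $1$-Lipschitz with values in $(0,\frac12)$ for $z>0$. Furthermore,
$$\varphi_t(z)+e^{-tz}=\frac1z-\frac{e^{-tz}}{e^z-1}=\varphi_1(z)+\frac{1-e^{-tz}}{e^z-1}$$
lies between $0$ and $\min\{2,1/z\}$. Therefore
$$z\,\varphi_t(z+\beta)^2\le2ze^{-2tz}+C\min\{z,1\}.$$
Integrate this against the spectral measure of $v$, and use Lemma 4.2, (A.3) and $a(t)\ge\delta$.

(3) We have $f=\varphi_1(A+\beta)v$. The first bound follows from $\varphi_1\le\frac12$ and Lemma 4.1. The bound on $f-\varphi_1(\beta)v$ follows from (A.3), because $|\varphi_1(z+\beta)-\varphi_1(\beta)|^2\le\min\{z,1\}$. The gradient bound is part 2 at $t=1$. $\square$

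### Proof of Lemma 4.4

Let $f=\langle u,h_1\rangle$, $\tilde f=f-\varphi_1(\beta)v$ and $\omega=|f|+65\delta$. Lemmas 4.1 and 4.3(3) give
$$\mathrm E_\nu\big[(\omega^2+v^2)\mathbf 1_{|\ell|\le1}\big]+\mathrm E_\nu\big[\tilde f^2+|v|^3+\|\nabla f\|^2\big]\le C\delta^3.\tag{A.4}$$
We bound $(\omega-|\ell|)_+$ on three regions.

On $\{|\ell|>1\}$ it is at most $(|\tilde f|+|v|-\frac12)_+\le4\tilde f^2+16|v|^3$, provided $65\delta\le\frac12$.

On $\{|\ell|\le1,\ |v|>1\}$ it is at most $\omega|v|\le\omega^2+v^2$.

For the remaining region, split the slab $\{|\ell|\le1\}$ into segments parallel to $u$, parametrized by $s=\ell\in[-1,1]$. If a segment contains a point with $|v|\le1$, then $|v|\le5/4$ on all of it. The density $\nu$ then varies along it by at most a universal factor. The one-dimensional Sobolev inequality gives
$$\int_{-1}^1(\omega-|s|)_+\,ds\le\sup_{[-1,1]}\omega^2\le C\int_{-1}^1\big(\omega^2+|\partial_uf|^2\big)ds .$$
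Insert the density and integrate over these segments. In all three regions, (A.4) bounds the result by $C\delta^3$. $\square$

### Proof of Lemma 5.1

Let $1\le n\le N_2$. Cut each row into $\lfloor N_2/n\rfloor$ segments of length $n$ and leftover single pixels. There are at least $d/(2n)$ segments. Let $w$ be an integer image that is constant on each piece and takes different values on different pieces.

Extend $p$ to all edges by setting $\bar p_e=p_e$ inside segments and $\bar p_e=\operatorname{sign}(Kw)_e$ elsewhere. Put $b=\lambda K^\top\bar p$, so that $\|b\|_\infty\le4\lambda$. For $\|x\|_\infty<R/2$,
$$g(Rw+x)=g(Rw)+\langle b,x\rangle+\sum_{\text{segments }S}g_p(x|_S).$$

Choose the data $y=Rw+\frac{\alpha\tau}\gamma b$, and use the variable $x=X-Rw$. Almost everywhere on $\{\|x\|_\infty<R/2\}$, the kernel of (5.1) equals the kernel $P$ that runs (5.2) independently on each piece, with $g_p=0$ on single pixels.

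Let $\tilde\pi_R$ be the stationary law of (5.1) in the variable $x$. Its moments are bounded uniformly in $R$, and telescoping gives
$$\|\tilde\pi_R-\tilde\pi_RP^k\|_{\mathrm{TV}}\le2k\,\tilde\pi_R(\|x\|_\infty\ge R/2).$$
Let $R\to\infty$ and then $k\to\infty$. By Lemma 3.1(3), $\tilde\pi_R$ converges, together with its moments, to the product of the laws $\pi_\tau^p$ over the pieces.

By dominated convergence, the shifted posterior converges with its moments to the law proportional to
$$\exp\Big(-\frac{\|x-x_*\|^2}{2\sigma^2}-\sum_Sg_p(x|_S)\Big),\qquad x_*=\Big(\frac{\alpha\tau}\gamma-\sigma^2\Big)b .$$
Here $x_*=-\tau b$ for Grad-sub and $x_*=0$ for Prox-sub. The mean of this law is $1$-Lipschitz in $x_*$, since its Jacobian is $\operatorname{Cov}/\sigma^2\preceq I$. Replacing $x_*$ by $0$ thus moves the mean by at most $4\tau\lambda\sqrt d$. Applying $S^G$ moves the mean of $\pi_\tau$ by at most the same amount. This proves the bound on $\mathcal B_M$.

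For $n=1$ both limits are isotropic Gaussians, and $S^G$ acts as a translation in the limit. Their variances per pixel are $\sigma^2$ and
$$\frac{2\tau}{1-\alpha^2}\ge\sigma^2+\frac\tau2 .$$
The standard deviations therefore differ by at least $\tau/(5\sigma)$. This proves the bound on $\mathcal B_W$. $\square$

### Proof of Lemma 5.3

We write $U,\pi,\pi_\tau$ for $U_p,\pi^p,\pi^p_\tau$ and assume $\tau\le\sigma^2/2$. Bounds in this proof may depend on $n,\lambda,\sigma,f$, but not on $\tau$. A family is *bounded in $L^q_*$* if its product with $(1+\|x\|)^k$ is bounded in $L^q(\mathbb R^n)$ for each $k$. The hyperplanes $\{z_e=0\}$ divide $\mathbb R^n$ into finitely many cells, and $\nabla U$ is affine on each cell.

*Step 1: an elliptic equation for $\pi_\tau$.* The chain (5.2) is $X'=X-\tau b_\tau(X)+\sqrt{2\tau}B$ with $b_\tau=\nabla U-\gamma\nabla W$. Put
$$S_t=\mathrm{id}-t\tau b_\tau,\qquad j_\tau=\int_0^1(S_t)_\#(b_\tau\pi_\tau)\,dt .$$
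Then $(S_1)_\#\pi_\tau=\pi_\tau+\tau\operatorname{div}j_\tau$. In Fourier variables, stationarity reads $(e^{\tau\|\omega\|^2}-1)\hat\pi_\tau=\tau\,\widehat{\operatorname{div}j_\tau}$. Hence
$$-\Delta\pi_\tau=\operatorname{div}(\kappa_\tau*j_\tau),\qquad\hat\kappa_\tau(\omega)=\frac{\tau\|\omega\|^2}{e^{\tau\|\omega\|^2}-1}.\tag{A.5}$$
The kernels $\kappa_\tau$ are dilations of one Schwartz function with integral $1$.

Define $\psi_\tau$ by $\hat\psi_\tau(\omega)=\varphi_1(\tau\|\omega\|^2)$. Then
$$\kappa_\tau*\phi-\phi=\tau\,\psi_\tau*\Delta\phi .\tag{A.6}$$
The function $\hat\psi_1$ is smooth, and its derivatives of order $k$ are $O((1+\|\omega\|)^{-2-k})$. A dyadic decomposition therefore shows that $\psi_1\in L^1_*$. The kernel $\psi_1$ is radial and has integral $\frac12$.

*Step 2: uniform convergence of the densities.* The moments of $\pi_\tau$ are uniformly bounded, so $(\pi_\tau)$ is bounded in $L^1_*$. On each cell, $S_t$ is multiplication by a factor in $[\frac12,1]$ followed by a bounded translation. Hence $(\kappa_\tau*j_\tau)$ is bounded in $L^q_*$ whenever $(\pi_\tau)$ is.

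Let $\mathsf G$ be the kernel of $(1-\Delta)^{-1}$. By (A.5),
$$\pi_\tau=\mathsf G*\pi_\tau+\sum_i\partial_i\mathsf G*\kappa_\tau*j_{\tau,i}.$$
Both $\mathsf G$ and $\nabla\mathsf G$ lie in $L^1_*\cap L_*^{2n/(2n-1)}$. Applying Young's inequality $2n$ times shows that $(\pi_\tau)$ is bounded in $L^\infty_*$. The same representation then gives equicontinuity.

The chain (5.2) is (5.1) for a $1\times n$ image with data $\frac{\alpha\tau}\gamma\lambda K_n^\top p$. The corresponding posterior tends to $\pi$ as $\tau\to0$. By Theorem 4.7, $\pi_\tau\to\pi$ weakly. It follows that
$$\sup_x\,(1+\|x\|)^k\,|\pi_\tau(x)-\pi(x)|\to0\qquad\text{for every }k.\tag{A.7}$$

*Step 3: the Poisson equation.* Let $\bar f=f-\mathrm E_\pi f$. There is a Lipschitz function $\phi$ satisfying
$$\Delta\phi=\langle\nabla U,\nabla\phi\rangle-\bar f\tag{A.8}$$
in distributions. Indeed, for a mollification of $U$, the time integral of the Langevin semigroup applied to the centered $f$ solves the corresponding equation. By strong convexity, its Lipschitz constant is at most $\sigma^2\|\nabla f\|$. Normalize these solutions at the origin and take a locally uniform limit.

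Interior $L^q$ estimates for the Laplacian show that the $L^q$ norm of $\nabla^2\phi$ on unit balls grows at most polynomially, for every $q<\infty$. In particular $\phi\in C^1$. By (A.8), $\Delta\phi$ is continuous up to the boundary of each cell, and $\nabla\Delta\phi$ is a measure of polynomial growth. The rapid decay of the densities justifies the integrations by parts below.

*Step 4: passage to the limit.* Put $\phi_\tau=\kappa_\tau*\phi$. Testing (A.5) with $\phi$ gives
$$\int\Delta\phi\,d\pi_\tau=\int_0^1\!\!\int\langle\nabla\phi_\tau(S_t),b_\tau\rangle\,d\pi_\tau\,dt .$$
Taylor's formula in $t$, together with (A.6) and (A.8), turns this into
$$\begin{aligned}\frac{\mathrm E_{\pi_\tau}\bar f}\tau={}&-\int\langle\nabla(\psi_\tau*\Delta\phi),\nabla U\rangle\,d\pi_\tau+\int_0^1(1-t)\int\langle\nabla^2\phi_\tau(S_t)b_\tau,b_\tau\rangle\,d\pi_\tau\,dt\\&+\frac\gamma\tau\int\langle\nabla\phi_\tau,\nabla W\rangle\,d\pi_\tau .\end{aligned}$$

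By (A.7), the third term tends to $\sigma^{-2}\mathrm E_\pi\langle\nabla\phi,\nabla W\rangle=\sigma^{-2}\operatorname{Cov}_\pi(f,W)$.

On each cell, $S_t$ is an affine map tending to the identity. Hence $\nabla^2\phi_\tau\circ S_t\to\nabla^2\phi$ in $L^1((1+\|x\|)^{-k}dx)$ for large $k$, uniformly in $t$. The second term therefore tends to $\frac12\mathrm E_\pi\langle\nabla^2\phi\,\nabla U,\nabla U\rangle$.

In the first term, $\nabla(\psi_\tau*\Delta\phi)$ is bounded in the same weighted $L^1$ space. By (A.7) we may replace $\pi_\tau$ by $\pi$ and integrate by parts. Let $\mathfrak m=\operatorname{div}(\pi\nabla U)$, a measure consisting of a volume part and surface parts on the hyperplanes. Let an asterisk denote the average of the two one-sided limits on a hyperplane, and the ordinary value elsewhere. Intersections of distinct hyperplanes are $\mathfrak m$-null. Since $\psi_1$ is radial with integral $\frac12$, dominated convergence shows that the first term tends to
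$$\frac12\int(\Delta\phi)^*\,d\mathfrak m=\frac12\int\langle(\nabla U)^*,\nabla\phi\rangle\,d\mathfrak m .$$
Here we used (A.8) and $\int\bar f\,d\mathfrak m=-\langle\nabla f,\mathrm E_\pi\nabla U\rangle=0$.

*Step 5: identification.* As measures,
$$\operatorname{div}(\pi\,\nabla U\otimes\nabla U)=(\nabla U)^*\,\mathfrak m+\tfrac12\pi\,\nabla\|\nabla U\|^2 .$$
Inside the cells this is the product rule. On a hyperplane with unit normal $w$, the one-sided gradients are $(\nabla U)^*\pm sw$ for a scalar $s$. Both sides then have surface density $2s\pi\big((\nabla U)^*+\langle(\nabla U)^*,w\rangle w\big)$.

Test this identity with $\nabla\phi$ and use $\operatorname{div}(\pi\nabla\phi)=-\bar f\pi$. The result is
$$\mathrm E_\pi\langle\nabla^2\phi\,\nabla U,\nabla U\rangle+\int\langle(\nabla U)^*,\nabla\phi\rangle\,d\mathfrak m=-\tfrac12\operatorname{Cov}_\pi\big(f,\|\nabla U\|^2\big).$$
Adding the three limits from Step 4 gives (5.4). $\square$
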